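\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}

\title{\bf A Short Proof of Asymptotic Normality for Prediction-Powered LLM Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leaderboards for large language models (LLMs) can draw on two kinds of data: human comparisons, which are scarce and chosen adaptively, and LLM-judge predictions, which are plentiful but biased. The PP-Rank estimator of Sargent, Sun, Zhang and Liu uses both. They prove that it is asymptotically normal by means of a uniform law of large numbers, a Z-estimator linearization, and a central limit theorem for a martingale array containing both samples. We give a short proof of the same theorem in which the only limit theorem is the central limit theorem for i.i.d.\ vectors. A coupling removes the adaptivity, and with it the dependence between the samples, through one second-moment calculation. An exact identity for the Bradley--Terry score then yields the existence, rate and limit law of approximate roots together. One further argument covers general smooth evaluation targets.
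\end{abstract}

\section{Introduction}

A ranking of LLMs supports decisions only when it comes with a measure of its uncertainty. Two features of evaluation platforms make such a measure hard to justify. Platforms use earlier votes to choose which models to compare next \citep{Arena}, so the human data are dependent. They may also supplement the votes with an LLM judge whose preferences differ from those of people.

\citet{PPRank} handle both features with Prediction-Powered Ranking (PP-Rank). Their main result, Theorem~1 of that paper, says that the estimator exists and is asymptotically normal with an explicit covariance. Their optimal prediction weights, rank confidence sets and top-$k$ certificates all rest on it. Because the sampling policy may consult the unlabeled prompts, the human and judge parts of the estimating equation are dependent. The original proof therefore places both in one martingale array, and combines a martingale central limit theorem with a uniform law of large numbers and a linearization.

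We show that this machinery can be avoided. Run the adaptive policy and its stationary limit on the same random numbers. The two resulting inverse propensity weights have the same conditional mean, so their differences are orthogonal across rounds and contribute nothing at the $\sqrt T$ scale. Two independent i.i.d.\ samples remain. Moreover, the change in the Bradley--Terry score between two parameter values involves neither the prompt nor the vote. The estimating equation can thus be written exactly in terms of chord slopes of the sigmoid, and no remainder has to be bounded.

The contributions are as follows.
\begin{enumerate}
\item \textbf{Method.} We reduce fully sequential sampling, under a policy that reads the auxiliary sample, to i.i.d.\ sampling (Lemma~\ref{lem:clt}). The reduction adapts an idea used for experiments with a fixed number of batches by \citet{LiOwen} and \citet{KlugerBates}.
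\item \textbf{Theory.} We prove Theorem~1 of \citet{PPRank} in full, including existence, arbitrary bounded approximate roots, data-dependent prediction weights and a misspecified preference model (Theorem~\ref{thm:main}). The proof has no martingale limit theorem, Lindeberg condition, uniform law of large numbers or separate consistency step.
\item \textbf{Extension.} We obtain the same conclusion for general estimating functions with one continuous derivative and a square-integrable score (Theorem~\ref{thm:general}). Only this extension needs a uniform law, which we prove.
\end{enumerate}

\section{Related Work}

The result and its proof draw on three lines of work.

\subsection{LLM Evaluation and Ranking}

\citet{Arena} rank LLMs by fitting the model of \citet{BT} to adaptively chosen comparisons, and \citet{Chatzi} use judge predictions to build rank sets. The setting, estimator and covariance formula studied here are those of \citet{PPRank}. Their supplement was not available to us, so our account of their proof follows the outline in their Section~4.3. We know of no other proof of their theorem, and we use none of their results.

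\subsection{Prediction-Powered Inference}

Prediction-powered inference is due to \citet{PPI}, and weighting the predictions to \citet{PPIpp}. \citet{ASI} allow labels to be acquired sequentially, using a martingale central limit theorem, and the PPAI estimator \citep{PPAI} treats contextual bandits. Closest to our argument is that of \citet{KlugerBates}, who collect labels in a fixed number of waves. They replace dependent inverse probability weights by nearby independent ones and apply the ordinary central limit theorem, with no rate condition on the labeling rule. Lemma~\ref{lem:clt} follows this strategy in a setting where the policy changes at every round, has many actions, and depends on a second sample that also enters the estimator.

\subsection{Inference with Adaptively Collected Data}

\citet{ZJM} and \citet{GuoXu} develop martingale theories of M- and Z-estimation for contextual bandits. The latter allow misspecification under policy convergence, and supply the labeled-only estimator that PP-Rank extends. For batched designs, \citet{LiOwen}, building on \citet{HHK}, represent assignments by uniform variables and compare the adaptive experiment with its non-adaptive limit. Our deterministic step is a form of the classical mean value argument for logistic models. That convexity can take the place of uniform limit theorems in such models is the theme of \citet{HjortPollard}.

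\section{Problem Setting}\label{sec:setting}

There are $K\ge2$ models, and $\cA=\{(j,k):1\le j<k\le K\}$ is the set of pairs. Let $\xi=(X,\{Y(a)\}_{a\in\cA})$ consist of a prompt and the potential human preferences for it. We take $Y(a)\in[0,1]$, which covers binary votes and ties. Write $\mathcal F_{t-1}$ for the information observed before round $t$, including the auxiliary prompts received so far. Round $t$ has three stages, in which ``fresh'' means independent of everything generated earlier.
\begin{enumerate}
\item A fresh copy $\xi_t=(X_t,\{Y_t(a)\}_{a\in\cA})$ of $\xi$ is drawn, and $X_t$ is revealed.
\item The platform draws a pair $A_t$ with probabilities $\pi_t(a)=\pi_t(a\mid X_t,\mathcal F_{t-1})$.
\item It observes $Y_t=Y_t(A_t)$. Fresh i.i.d.\ copies of $X$ enlarge the auxiliary sample to $\tilde X_1,\dots,\tilde X_{N(t)}$.
\end{enumerate}
At time $T$ we write $N=N(T)$, and we suppose $T/N\to r\in[0,\infty)$. A fixed judge predicts $Y(a)$ by $f_a(X)$, where $\E f_a(X)^2<\infty$. This is automatic when the judge reports a probability.

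For a given estimating function $g$, the target $\theta^*$ solves
\begin{equation}\label{eq:target}
G(\theta^*)=0,\qquad G(\theta):=\sum_{a\in\cA}\E\,g(X,a,Y(a);\theta).
\end{equation}
In the Bradley--Terry case, $\theta\in\mathbb R^{K-1}$ determines the scores $\beta=(\theta_1,\dots,\theta_{K-1},-\sum_j\theta_j)^\top$. For $a=(j,k)$, let $c_a$ be the vector with $c_a^\top\theta=\beta_j-\beta_k$. With $\sigma(u)=(1+e^{-u})^{-1}$, the estimating function is
\begin{equation}\label{eq:BT}
g(x,a,y;\theta)=\{y-\sigma(c_a^\top\theta)\}\,c_a.
\end{equation}
Scores that are all equal and sum to zero must vanish, so $\sum_a c_ac_a^\top$ is positive definite. The preferences need not follow the Bradley--Terry model.

\section{Prediction-Powered Ranking Inference}

\subsection{Estimator}

For prediction weights $\lambda\in\mathbb R^{\cA}$, the PP-Rank estimating function is
\begin{equation}\label{eq:GT}
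\begin{aligned}
G_T^\lambda(\theta)={}&\frac1N\sum_{i=1}^N\sum_{a\in\cA}\lambda_a\,g(\tilde X_i,a,f_a(\tilde X_i);\theta)\\
&+\frac1T\sum_{t=1}^T\frac{g(X_t,A_t,Y_t;\theta)-\lambda_{A_t}\,g(X_t,A_t,f_{A_t}(X_t);\theta)}{\pi_t(A_t)}.
\end{aligned}
\end{equation}
The weights $\lambda_T$ actually used may depend on all the data, and we abbreviate $G_T=G_T^{\lambda_T}$. Fix any radius $R_\theta>\|\theta^*\|$ and put $\Theta=\{\theta:\|\theta\|\le R_\theta\}$. An \emph{approximate root} is a random sequence $\hat\theta_T\in\Theta$ with $G_T(\hat\theta_T)=o_p(T^{-1/2})$.

\subsection{Assumptions}

We work under the four assumptions of \citet{PPRank}.

\begin{assumption}[Policy convergence]\label{as:conv}
For some fixed policy $\bar\pi$ and every $a\in\cA$, $\pi_t(a)-\bar\pi(a\mid X_t)\pto0$.
\end{assumption}

\begin{assumption}[Minimum sampling probability]\label{as:min}
For some constant $\pi_{\min}>0$, almost surely $\pi_t(a)\ge\pi_{\min}$ for all $t$ and $a$.
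\end{assumption}

\begin{assumption}[Unconfoundedness]\label{as:unconf}
Given $(\mathcal F_{t-1},X_t)$, the pair $A_t$ is independent of $\{Y_t(a)\}_{a\in\cA}$.
\end{assumption}

\begin{assumption}[Nondegenerate win probabilities]\label{as:win}
$0<\mathbb P\{Y(a)=1\}<1$ for every $a\in\cA$.
\end{assumption}

Assumption~\ref{as:win} serves only to make the Bradley--Terry target well defined. It gives $p_a:=\E Y(a)\in(0,1)$. Now $-G$ is the gradient of $\sum_a\{\log(1+e^{c_a^\top\theta})-p_ac_a^\top\theta\}$, which is strictly convex and at least $\sum_a\min(p_a,1-p_a)\,|c_a^\top\theta|$. This function tends to infinity with $\|\theta\|$, so it has exactly one critical point $\theta^*$.

\subsection{Estimation Theory}

Write $v^{\otimes2}=vv^\top$, $g_{Y,a}=g(X,a,Y(a);\theta^*)$ and $g_{f,a}=g(X,a,f_a(X);\theta^*)$. For a constant vector $\bar\lambda$, define
\[
J=\nabla G(\theta^*),\qquad
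W=\sum_{a\in\cA}\bar\lambda_ag_{f,a},\qquad
V=\sum_{a\in\cA}\E\left[\frac{(g_{Y,a}-\bar\lambda_ag_{f,a})^{\otimes2}}{\bar\pi(a\mid X)}\right]-(\E W)^{\otimes2}.
\]

\begin{theorem}[Asymptotic normality; \citealp{PPRank}]\label{thm:main}
Let $g$ be given by \eqref{eq:BT}, let Assumptions~\ref{as:conv}--\ref{as:win} hold, and let $\lambda_T\pto\bar\lambda$. Then some estimator is an approximate root, and every approximate root satisfies
\[
\sqrt T(\hat\theta_T-\theta^*)\dto\mathcal N\big(0,\;J^{-1}\{r\,\Cov(W)+V\}J^{-\top}\big).
\]
\end{theorem}

The proof has two ingredients. The first says that a weighted average of the human data and an average of the auxiliary data behave jointly as if the pairs had been drawn from $\bar\pi$ all along.

\begin{lemma}[Two-sample limit]\label{lem:clt}
Let Assumptions~\ref{as:conv}--\ref{as:unconf} hold. Let $h_a=h_a(X,Y(a))$, $a\in\cA$, and $\ell=\ell(X)$ be square-integrable vectors of a common dimension, and put $\mu=\sum_a\E h_a$. Then
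\begin{equation}\label{eq:stat}
\sqrt T\left\{\frac1T\sum_{t=1}^T\frac{h_{A_t}(X_t,Y_t)}{\pi_t(A_t)}+\frac1N\sum_{i=1}^N\ell(\tilde X_i)-\mu-\E\ell\right\}
\end{equation}
converges in distribution to a centered normal vector with covariance
\[
\sum_{a\in\cA}\E\left[\frac{h_a^{\otimes2}}{\bar\pi(a\mid X)}\right]-\mu^{\otimes2}+r\,\Cov(\ell).
\]
\end{lemma}

This determines the limit law of $G_T$ at the single point $\theta^*$. The second ingredient describes $G_T$ everywhere else.

\begin{lemma}[Chord identity]\label{lem:chord}
Under the conditions of Theorem~\ref{thm:main}, $J$ is invertible and there are random matrices $J_T(\theta)$ with
\begin{equation}\label{eq:chord}
G_T(\theta)=G_T(\theta^*)+J_T(\theta)(\theta-\theta^*),\qquad\theta\in\Theta,
\end{equation}
that have the following properties.
\begin{enumerate}
\item[(a)] For a constant $\kappa>0$, with probability tending to one, $\|J_T(\theta)(\theta-\theta^*)\|\ge\kappa\|\theta-\theta^*\|$ for all $\theta\in\Theta$.
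\item[(b)] $J_T(\theta_T)\pto J$ whenever $\theta_T\in\Theta$ and $\theta_T\pto\theta^*$.
\end{enumerate}
\end{lemma}

Together the lemmas show that a sequence in $\Theta$ is an approximate root if and only if it lies within $o_p(T^{-1/2})$ of the Newton point $\theta^*-J^{-1}G_T(\theta^*)$. One direction gives normality and the other gives existence. Appendix~\ref{app:main} contains the complete proof.

\subsection{General Evaluation Targets}

The form \eqref{eq:BT} matters only for the proof of Lemma~\ref{lem:chord}. For other estimating functions $g$, with values and parameter in $\mathbb R^d$, we use the following condition.

\begin{assumption}[Regular estimating function]\label{as:reg}
The point $\theta^*$ is the only zero of $G$ in $\Theta$, and $J$ is invertible. For each $a\in\cA$ and each $Z\in\{Y(a),f_a(X)\}$, the map $\theta\mapsto g(X,a,Z;\theta)$ is continuously differentiable on $\Theta$, with
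\[
\E\|g(X,a,Z;\theta^*)\|^2<\infty,\qquad \E\sup_{\theta\in\Theta}\|\nabla g(X,a,Z;\theta)\|<\infty.
\]
\end{assumption}

\begin{theorem}[General targets]\label{thm:general}
Let Assumptions~\ref{as:conv}--\ref{as:unconf} and \ref{as:reg} hold, and let $\lambda_T\pto\bar\lambda$. Then the conclusions of Theorem~\ref{thm:main} hold. The outcomes need not lie in $[0,1]$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. \citet{PPRank} also treat general targets, under conditions stated only in their supplement, so we cannot compare the two sets of conditions directly. Assumption~\ref{as:reg} asks less of $g$ than the corresponding Assumptions~2--4 of \citet{GuoXu}, which include two derivatives, a fourth moment and a bounded conditional second moment.

\section{Discussion}

Under policy convergence, PP-Rank is to first order an estimator built from two independent i.i.d.\ samples. This explains why its covariance has no cross term even though the policy may read the auxiliary prompts. It also shows that the schedule on which those prompts arrive plays no part, since the coupling conditions on all of them at once.

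The argument relies on a positive lower bound for the sampling probabilities and on a limiting policy. We have not treated vanishing exploration or policies that fail to converge.

\appendix

\section{Proofs for Bradley--Terry Scores}\label{app:main}

Apart from Slutsky's lemma and elementary facts about expectations, we use one result: if $Z_1,Z_2,\dots$ are i.i.d.\ square-integrable vectors, then $n^{-1/2}\sum_{i\le n}(Z_i-\E Z_1)\dto\mathcal N(0,\Cov(Z_1))$.

\subsection{Proof of Lemma~\ref{lem:clt}}

Put $\bar\pi_t(a)=\bar\pi(a\mid X_t)$ and $\delta_t=\sum_a|\pi_t(a)-\bar\pi_t(a)|$. Since $\delta_t\le2$, Assumption~\ref{as:conv} gives $\E\delta_t\to0$. By Assumption~\ref{as:min}, $\E\{\pi_{\min}-\bar\pi(a\mid X)\}_+\le\E\delta_t$ for every $t$, so $\bar\pi(a\mid X)\ge\pi_{\min}$ almost surely.

\paragraph{The coupling.}
Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $[0,1)$ and independent of all $\xi_s$ and $\tilde X_i$. Fix an order on $\cA$. At round $t$, cut $[0,1)$ into consecutive intervals $I_{t,a}$ of lengths $\pi_t(a)$, and again into consecutive intervals $\bar I_{t,a}$ of lengths $\bar\pi_t(a)$. By Assumption~\ref{as:unconf}, $A_t$ has law $\pi_t$ given $(\mathcal F_{t-1},\xi_t)$. By induction on $t$, the observed data therefore keep their law if we generate the pairs by the rule $A_t=a$ when $U_t\in I_{t,a}$. The lemma concerns only that law, so we adopt this rule. Set
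\[
w_{t,a}=\frac{\ind\{U_t\in I_{t,a}\}}{\pi_t(a)},\qquad
\bar w_{t,a}=\frac{\ind\{U_t\in\bar I_{t,a}\}}{\bar\pi_t(a)},\qquad
h_{t,a}=h_a(X_t,Y_t(a)).
\]
The $t$th human term in \eqref{eq:stat} is $\sum_aw_{t,a}h_{t,a}$.

\paragraph{Replacing the weights.}
Let $\mathcal G_t$ be generated by all $\xi_s$, all $\tilde X_i$, and $U_1,\dots,U_{t-1}$. It determines $h_{t,a}$ and both partitions at round $t$, and it is independent of $U_t$. Hence $\E[w_{t,a}-\bar w_{t,a}\mid\mathcal G_t]=1-1=0$, and
\[
\E\big[(w_{t,a}-\bar w_{t,a})^2\mid\mathcal G_t\big]
=\frac{|I_{t,a}|+|\bar I_{t,a}|-2|I_{t,a}\cap\bar I_{t,a}|}{\pi_t(a)\,\bar\pi_t(a)}
\le\frac{2\delta_t}{\pi_{\min}^2}.
\]
Indeed, the numerator is the length of the symmetric difference of two intervals whose corresponding endpoints differ by at most $\delta_t$. The vector $(w_{t,a}-\bar w_{t,a})h_{t,a}$ is $\mathcal G_{t+1}$-measurable and has mean zero given $\mathcal G_t$. These vectors are thus orthogonal across $t$, and
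\[
\E\bigg\|\frac1{\sqrt T}\sum_{t=1}^T(w_{t,a}-\bar w_{t,a})h_{t,a}\bigg\|^2
\le\frac{2}{\pi_{\min}^2}\cdot\frac1T\sum_{t=1}^T\E\big[\delta_t\|h_{t,a}\|^2\big]\longrightarrow0.
\]
For the limit, bound the $t$th summand by $M\,\E\delta_t+2\,\E[\|h_a\|^2\ind\{\|h_a\|^2>M\}]$, and let $t\to\infty$ and then $M\to\infty$. So replacing every $w_{t,a}$ by $\bar w_{t,a}$ changes \eqref{eq:stat} by $o_p(1)$.

\paragraph{The i.i.d.\ limit.}
The new term $\sum_a\bar w_{t,a}h_{t,a}$ is a fixed function of $(\xi_t,U_t)$. These terms are therefore i.i.d.\ and independent of the auxiliary sample. Their mean is $\mu$. Their second moment is $\sum_a\E[h_a^{\otimes2}/\bar\pi(a\mid X)]$, because the intervals $\bar I_{t,a}$ are disjoint. The central limit theorem for each of the two independent samples, together with $T/N\to r$, completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:chord}}

Let $s_a(\theta)=\int_0^1\sigma'\big(c_a^\top\theta^*+u\,c_a^\top(\theta-\theta^*)\big)\,du$, the slope of a chord of $\sigma$. This function is positive and continuous. By \eqref{eq:BT},
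\[
g(x,a,y;\theta)-g(x,a,y;\theta^*)=-s_a(\theta)\,c_ac_a^\top(\theta-\theta^*)
\]
for all $x$ and $y$. Substituting in \eqref{eq:GT} gives \eqref{eq:chord} with
\[
J_T(\theta)=-\sum_{a\in\cA}m_{a,T}\,s_a(\theta)\,c_ac_a^\top,\qquad
m_{a,T}=\lambda_{a,T}+(1-\lambda_{a,T})\,\frac1T\sum_{t=1}^T\frac{\ind\{A_t=a\}}{\pi_t(a)}.
\]
The last average tends to $1$ in probability, by Lemma~\ref{lem:clt} with $h_b=\ind\{b=a\}$ and $\ell=0$. Hence $m_{a,T}\pto1$. This proves (b), since $J=-\sum_as_a(\theta^*)c_ac_a^\top$. This matrix is negative definite, hence invertible.

For (a), let $s_0>0$ be the minimum of $s_a(\theta)$ over $\cA\times\Theta$. With probability tending to one every $m_{a,T}$ is at least $1/2$. On that event $-J_T(\theta)\succeq\frac12s_0\sum_ac_ac_a^\top$ for all $\theta\in\Theta$. Take $\kappa$ to be the least eigenvalue of the right side. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

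\paragraph{The score at the target.}
For fixed $\lambda$, apply Lemma~\ref{lem:clt} with $h_a=g_{Y,a}-\lambda_ag_{f,a}$ and $\ell=\sum_a\lambda_ag_{f,a}$. By \eqref{eq:target}, $\mu=-\E\ell$, so \eqref{eq:stat} equals $\sqrt T\,G_T^\lambda(\theta^*)$. This is therefore $O_p(1)$ for every fixed $\lambda$, and for $\lambda=\bar\lambda$ its limit is $\mathcal N(0,r\,\Cov(W)+V)$. Since $G_T^\lambda$ is affine in $\lambda$,
\[
G_T(\theta^*)-G_T^{\bar\lambda}(\theta^*)
=\sum_{a\in\cA}(\lambda_{a,T}-\bar\lambda_a)\big\{G_T^{e_a}(\theta^*)-G_T^{0}(\theta^*)\big\}=o_p(T^{-1/2}),
\]
where the $e_a$ are the coordinate vectors of $\mathbb R^{\cA}$. Thus
\begin{equation}\label{eq:score}
\sqrt T\,G_T(\theta^*)\dto\mathcal N\big(0,\;r\,\Cov(W)+V\big).
\end{equation}

\paragraph{Normality.}
Let $\theta_T^\circ=\theta^*-J^{-1}G_T(\theta^*)$. We claim that, for any random sequence $\theta_T\in\Theta$,
\begin{equation}\label{eq:iff}
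G_T(\theta_T)=o_p(T^{-1/2})\quad\Longleftrightarrow\quad\theta_T-\theta_T^\circ=o_p(T^{-1/2}).
\end{equation}
Either side implies $\theta_T-\theta^*=O_p(T^{-1/2})$. For the right side this follows from \eqref{eq:score}. For the left side it follows from \eqref{eq:score} and Lemma~\ref{lem:chord}(a), which gives $\kappa\|\theta_T-\theta^*\|\le\|G_T(\theta_T)\|+\|G_T(\theta^*)\|$ with probability tending to one. In either case, \eqref{eq:chord} and Lemma~\ref{lem:chord}(b) yield
\[
G_T(\theta_T)=G_T(\theta^*)+J(\theta_T-\theta^*)+o_p(T^{-1/2})=J(\theta_T-\theta_T^\circ)+o_p(T^{-1/2}),
\]
and \eqref{eq:iff} follows. Every approximate root therefore satisfies
\[
\sqrt T(\hat\theta_T-\theta^*)=-J^{-1}\sqrt T\,G_T(\theta^*)+o_p(1),
\]
and \eqref{eq:score} gives the stated limit.

\paragraph{Existence.}
Let $\hat\theta_T$ minimize $\|G_T\|$ over a fixed finite $T^{-1}$-net of $\Theta$, with ties broken in a fixed order. This is a measurable function of the data. With probability tending to one $\theta_T^\circ\in\Theta$, and then the net point nearest to $\theta_T^\circ$ is within $T^{-1}$ of it. By \eqref{eq:iff}, these nearest points form an approximate root. The value of $\|G_T\|$ at $\hat\theta_T$ is no larger, so $\hat\theta_T$ is one too. \qed

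\section{Proof for General Targets}\label{app:general}

Appendix~\ref{app:thm} uses only \eqref{eq:target}, the square integrability of $g_{Y,a}$ and $g_{f,a}$, and the conclusions of the two lemmas. Lemma~\ref{lem:clt} places no restriction on $g$ or on the range of the outcomes. To prove Theorem~\ref{thm:general}, it thus suffices to establish the conclusions of Lemma~\ref{lem:chord} under Assumption~\ref{as:reg}.

\paragraph{Convergence of the derivative.}
By dominated convergence, $G$ is continuously differentiable and may be differentiated under the expectation. We first show that
\begin{equation}\label{eq:ulln}
\sup_{\theta\in\Theta}\|\nabla G_T(\theta)-\nabla G(\theta)\|\pto0,
\end{equation}
by the usual finite-net argument \citep[cf.][]{Jennrich}. Let $M_Tq$ denote either of the averages
\[
\frac1N\sum_{i=1}^Nq(\tilde X_i),\qquad\frac1T\sum_{t=1}^T\frac{\ind\{A_t=a\}}{\pi_t(a)}\,q(X_t,Y_t(a)).
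\]
Each is linear and monotone in $q$, and $\E M_Tq=\E q$, by Assumption~\ref{as:unconf} in the second case. Lemma~\ref{lem:clt} gives $M_Tq\pto\E q$ for bounded $q$. Truncation extends this to integrable $q$, because $\E|M_Tq-M_Tq'|\le\E|q-q'|$.

Let $q_\theta$ be an entry of $\nabla g(X,a,Z;\theta)$, and let $\omega_\eta$ be the supremum of $|q_\theta-q_{\theta'}|$ over $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|\le\eta$. Uniform continuity and dominated convergence give $\E\omega_\eta\to0$ as $\eta\to0$. For a finite $\eta$-net $S$ of $\Theta$,
\[
\sup_{\theta\in\Theta}|M_Tq_\theta-\E q_\theta|
\le\max_{\theta\in S}|M_Tq_\theta-\E q_\theta|+M_T\omega_\eta+\E\omega_\eta
=2\,\E\omega_\eta+o_p(1).
\]
The left side is therefore $o_p(1)$. Each entry of $\nabla G_T$ is a finite combination of such averages, with coefficients $1$ and $\pm\lambda_{a,T}=O_p(1)$. When each average is replaced by its expectation, the judge terms cancel and leave $\nabla G$. This proves \eqref{eq:ulln}.

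\paragraph{The chord identity.}
Define $J_T(\theta)=\int_0^1\nabla G_T(\theta^*+u(\theta-\theta^*))\,du$, and define $J(\theta)$ in the same way from $G$. Then \eqref{eq:chord} holds, and \eqref{eq:ulln} gives $\sup_\Theta\|J_T(\theta)-J(\theta)\|\pto0$ in operator norm. Since $J(\theta)$ is continuous and $J(\theta^*)=J$, property (b) follows.

For (a), there is a $\kappa>0$ such that
\[
\|J(\theta)(\theta-\theta^*)\|=\|G(\theta)\|\ge2\kappa\|\theta-\theta^*\|,\qquad\theta\in\Theta.
\]
Such a bound holds on an open ball around $\theta^*$ because $J$ is invertible and $J(\theta)$ is continuous. It holds on the compact remainder of $\Theta$ because $G$ is continuous and has no zero there. With probability tending to one, $\sup_\Theta\|J_T(\theta)-J(\theta)\|\le\kappa$, and (a) follows. \qed

\begin{thebibliography}{99}

\bibitem[Angelopoulos et al.(2023a)]{PPI}
Angelopoulos, A.~N., S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic (2023a). Prediction-powered inference. \emph{Science} 382, 669--674.

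\bibitem[Angelopoulos et al.(2023b)]{PPIpp}
Angelopoulos, A.~N., J.~C. Duchi, and T.~Zrnic (2023b). PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

\bibitem[Bradley and Terry(1952)]{BT}
Bradley, R.~A. and M.~E. Terry (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika} 39, 324--345.

\bibitem[Chatzi et al.(2024)]{Chatzi}
Chatzi, I., E.~Straitouri, S.~Thejaswi, and M.~Gomez Rodriguez (2024). Prediction-powered ranking of large language models. \emph{Advances in Neural Information Processing Systems} 37.

\bibitem[Chiang et al.(2024)]{Arena}
Chiang, W.-L. et al. (2024). Chatbot Arena: An open platform for evaluating LLMs by human preference. \emph{International Conference on Machine Learning}.

\bibitem[Guo and Xu(2025)]{GuoXu}
Guo, Y. and Z.~Xu (2025). Statistical inference for misspecified contextual bandits. arXiv:2509.06287.

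\bibitem[Hahn et al.(2011)]{HHK}
Hahn, J., K.~Hirano, and D.~Karlan (2011). Adaptive experimental design using the propensity score. \emph{Journal of Business \& Economic Statistics} 29, 96--108.

\bibitem[Hjort and Pollard(1993)]{HjortPollard}
Hjort, N.~L. and D.~Pollard (1993). Asymptotics for minimisers of convex processes. Technical report, University of Oslo and Yale University.

\bibitem[Jennrich(1969)]{Jennrich}
Jennrich, R.~I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Annals of Mathematical Statistics} 40, 633--643.

\bibitem[Kluger and Bates(2026)]{KlugerBates}
Kluger, D.~M. and S.~Bates (2026). M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933.

\bibitem[Li and Owen(2023)]{LiOwen}
Li, H.~H. and A.~B. Owen (2023). Double machine learning and design in batch adaptive experiments. arXiv:2309.15297.

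\bibitem[PPAI(2026)]{PPAI}
Prediction-powered adaptive inference with pretrained AI models for contextual bandits (2026). \emph{International Conference on Machine Learning}. \url{https://icml.cc/virtual/2026/poster/62629}.

\bibitem[Sargent et al.(2026)]{PPRank}
Sargent, G., W.~W. Sun, Z.~Zhang, and Y.~Liu (2026). Prediction-powered LLM ranking with adaptively collected human feedback. arXiv:2611.13186.

\bibitem[Zhang et al.(2021)]{ZJM}
Zhang, K.~W., L.~Janson, and S.~A. Murphy (2021). Statistical inference with M-estimators on adaptively collected data. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem[Zrnic and Cand\`es(2024)]{ASI}
Zrnic, T. and E.~J. Cand\`es (2024). Active statistical inference. arXiv:2403.03208.

\end{thebibliography}

\end{document}
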